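# Almost Perfectly Predictable Stationary Processes with No Optimal Predictor at Sublinear Scales

Claude

*Autonomous unpublished manuscript*

## Abstract

Kalociński and Steifer constructed a non-stationary binary process which total computable predictors can predict with an arbitrarily small error, although none of them is optimal. We determine when a stationary process can behave in this way if the number of mistakes on the first $n$ bits is divided by $a(n)$ instead of $n$. Here $a$ is computable, nondecreasing and unbounded, $a(n)/n$ is nonincreasing, and optimality refers, as in their theorem, to the lower limit of the error. A deterministic example exists for every such $a$. A stationary example exists if and only if $a$ satisfies an explicit growth condition, and it can then be chosen ergodic. The condition holds for $\log n$, $\sqrt n$ and $n/\log\log n$, and fails for $n/\log^* n$ and $n$. We also construct a single stationary ergodic process on which the mistake count $M$ of any total computable predictor can almost surely be reduced, eventually, to $\rho(M)$, for any computable nondecreasing unbounded $\rho$. All our lower bounds cover randomized predictors that halt almost surely.

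## 1 Introduction

In sequential prediction, a forecaster sees the first bits of a binary process and guesses the next one. The usual measure of performance is the long-run fraction of wrong guesses. By this measure, stationary ergodic processes are well understood. There are universal predictors which attain the least possible error on all of them [1], and such predictors can be computable [2].

Without stationarity, a best computable predictor need not exist even for one fixed process. Kalociński and Steifer [3], extending their result for individual sequences [4], constructed a process on which the error of total computable predictors can be made arbitrarily small, yet each of them is almost surely outperformed by another. They also asked for similar results on predictors that guess at random. A related phenomenon occurs in coarse computability, where the best density of agreement with a computable set need not be attained [5]. More recently, Leshem [6] gave a computable predictor which competes with all primitive recursive ones, and a sequence on which it outperforms them.

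Several negative results are known for stationary sources as well. Shields [7] proved that universal codes have no universal redundancy rate. Takahashi [8] constructed a zero-entropy ergodic process whose distribution cannot be effectively estimated. Dębowski's Santa Fe and Oracle processes [9] repeatedly display the bits of a fixed algorithmically random sequence, which forces a power-law redundancy on computable codes. These results limit what effective methods can achieve. They do not say that each effective method is outperformed by another one on the same source.

In this paper we show that stationary ergodic processes can have the latter property. Universal prediction controls the number of mistakes only up to $o(n)$, so we divide this number by a general function $a(n)$. We prove the theorem of [3] for every computable normalization of the kind described in the abstract, against randomized predictors that halt almost surely. We then characterize the normalizations for which the process can be stationary. The boundary lies very close to linear growth: $n$ divided by any fixed iterate of the logarithm is possible, whereas $n/\log^* n$ is not.

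Our second result needs no normalization. It gives one stationary ergodic process on which every predictor can be improved by any computable amount. If a predictor makes $M$ mistakes, another eventually makes at most $\log M$, another at most $\log^* M$, and so on. This is an analogue, for mistakes, of Blum's speed-up theorem for running times [10].

## 2 Prerequisites

We write $\sigma_i^j=\sigma_i\dots\sigma_j$ for a segment of a string or a sequence. We put $\mathbb N=\{1,2,\dots\}$. Logarithms are binary, and $\log^* n$ is the number of times the logarithm must be applied to $n$ to reach a value at most $1$.

**Definition 1** (predictors). *A proper predictor is a total computable function $f:\{0,1\}^*\to\{0,1\}$. A randomized predictor is a machine with access to an infinite sequence of fair coin tosses which, on each input $\sigma\in\{0,1\}^*$, almost surely halts and outputs a bit.*

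The same coin sequence is used on all inputs, and it is independent of the predicted process. Thus randomized predictors include the proper ones and those that draw their guesses from computable conditional probabilities. "Almost surely" refers to the process and the coins together. We fix a non-effective list $h_1,h_2,\dots$ in which every randomized predictor occurs infinitely often.

**Definition 2** (gauges). *A gauge is a computable, nondecreasing, unbounded function $a:\mathbb N\to\mathbb Q$ such that $a(1)=1$ and $\varepsilon(n):=a(n)/n$ is nonincreasing. For real $x\ge1$ we put $\varepsilon(x):=\varepsilon(\lceil x\rceil)$. We also put*
$$H(n):=a(n)\log\frac{2}{\varepsilon(n)}.$$

Every gauge satisfies $a(n+1)\le a(n)+1$ and $\varepsilon(n+1)\ge\varepsilon(n)/2$. Considering the cases $a(n)\le\sqrt n$ and $a(n)>\sqrt n$, we also get
$$H(n)/\log n\to\infty. \tag{1}$$

**Definition 3** (prediction errors). *The number of mistakes of $f$ on a string $\sigma$ is*
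$$M(f,\sigma):=\#\{1\le i\le|\sigma|:\ \sigma_i\ne f(\sigma_1^{i-1})\}.$$
*For a gauge $a$ and an infinite sequence $x$, let*
$$\varsigma^a_+(f,x):=\limsup_{n\to\infty}\frac{M(f,x_1^n)}{a(n)},\qquad \varsigma^a_-(f,x):=\liminf_{n\to\infty}\frac{M(f,x_1^n)}{a(n)}.$$

**Definition 4** (unoptimal processes). *Let $X=X_1X_2\dots$ be a binary process such that for every $\delta>0$ some proper predictor $f$ satisfies*
$$\varsigma^a_+(f,X)<\delta\quad\text{almost surely.} \tag{2}$$
*We call $X$ $a$-unoptimal if for every proper predictor $f$ some proper predictor $g$ satisfies*
$$\varsigma^a_-(g,X)<\varsigma^a_-(f,X)\quad\text{almost surely.} \tag{3}$$
*We call $X$ strongly $a$-unoptimal if for every randomized predictor $f$ there is a constant $c>0$ such that*
$$\varsigma^a_-(f,X)\ge c\quad\text{almost surely.} \tag{4}$$

By (2), the strong property implies (3), even with $\varsigma_+^a(g,X)$ on the left and a randomized $f$ on the right. The theorem of [3] states that an $a$-unoptimal process exists for $a(n)=n$.

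## 3 Statement of the results

**Theorem 1.** *Let $a$ be a gauge. There exists a deterministic strongly $a$-unoptimal process. Moreover, the following are equivalent:*

*(i) some stationary process is $a$-unoptimal;*

*(ii) some stationary ergodic process is strongly $a$-unoptimal;*

*(iii) for every $\delta>0$,*
$$\lim_{n\to\infty}\frac{\varepsilon\big(2^{\delta H(n)}\big)}{\varepsilon(n)}=0. \tag{5}$$

**Theorem 2.** *There exists a stationary ergodic binary process $X$ with the following property. For every randomized predictor $f$ we have $M(f,X_1^n)\to\infty$ almost surely. Moreover, for every such $f$ and every computable nondecreasing unbounded $\rho:\mathbb N\cup\{0\}\to\mathbb N\cup\{0\}$, there is a proper predictor $g$ such that almost surely*
$$M(g,X_1^n)\le\rho\big(M(f,X_1^n)\big)\quad\text{for all sufficiently large } n. \tag{6}$$

Since $M(f,X_1^n)\le n$, the process of Theorem 2 can in particular be predicted with eventually at most $\rho(n)$ mistakes, however slowly $\rho$ grows.

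| Order of growth of $a(n)$ | Stationary $a$-unoptimal process |
|---|---|
| $O(n^\beta)$ for some $\beta<1$ | exists |
| $n/\log n$, $\ n/\log\log n$, $\ \dots$ | exists |
| $n/2^{\log^* n}$, $\ n/\log^* n$, $\ n$ | does not exist |

Table 1: Condition (5) for some gauges

To check Table 1, put $N=2^{\delta H(n)}$. In the first row, (1) gives $\varepsilon(N)=O(N^{\beta-1})=o(1/n)$, while $\varepsilon(n)\ge1/n$. In the second row, $N\ge2^{\sqrt n}$ for large $n$, which gives (5). In the third row take $\delta=1/2$. Since $H(n)\le2n$, we have $\log^*\lceil N\rceil\le\log^*n+1$, so (5) fails.

Condition (5) has the following meaning. Up to a constant factor, $H(n)$ is the number of bits needed to locate $a(n)$ mistakes among $n$ guesses. On a stationary process, one predictor can learn by time $2^{\delta H(n)}$ to imitate any sufficiently good predictor on blocks of length $n$. It will be optimal unless the standard $\varepsilon$ has become much stricter by that time.

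For the converse, we follow [3] in giving each predictor its own share of the bits, on which it does badly but which another program can compute. These bits are stored in a fixed table that the process displays repeatedly, as in [9]. Stationarity comes from interleaving periodic sequences and shifting them at random, as with Toeplitz sequences [11] and multiperiodic processes [12]. Two difficulties arise. The table must defeat a predictor for almost every shift, and a good predictor must find the shift with only $o(a(n))$ mistakes. Condition (5) is what allows the latter.

## 4 Proof of Theorem 1

We need three lemmas. The first is a version of the weighted majority algorithm of Littlestone and Warmuth [13].

**Lemma 1.** *Let $f_v$, $v\in\{0,1\}^*$, be uniformly computable proper predictors. There is a proper predictor $g$ such that for all $v$ and $\sigma$,*
$$M(g,\sigma)\le4M(f_v,\sigma)+8|v|+4.$$

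*Proof.* After seeing $\sigma$, give $f_v$ the weight $2^{-2|v|-1-M(f_v,\sigma)}$. The total weight $W$ is initially $1$. The weight voting for each bit is a computable real, so we can effectively find a bit whose weight exceeds $W/3$. Let $g$ guess this bit. The total weight never increases, and each mistake of $g$ multiplies it by at most $5/6$. Hence
$$2^{-2|v|-1-M(f_v,\sigma)}\le(5/6)^{M(g,\sigma)},$$
and it remains to note that $(6/5)^4>2$. ∎

**Lemma 2.** *Suppose that the bits of a sequence at $m$ fixed times are independent fair coins, and that every other bit is a function of the coins placed before it. The probability that a given randomized predictor errs at no more than $m/4$ of these times is at most $e^{-m/8}$.*

*Proof.* Given the predictor's own coins, the $m$ indicators of a mistake are independent fair bits. By Hoeffding's inequality [14], their sum is at most $m/2-t$ with probability at most $e^{-2t^2/m}$. Take $t=m/4$. ∎

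The third lemma fills the table. Let $\mathcal A$ be a decidable set of letters other than $0$ and $1$, called *addresses*, which is computably partitioned into *classes* $1,2,\dots$. A *template* is a random sequence $T$ over $\{0,1\}\cup\mathcal A$ such that:

- the probabilities $P(T_1^{|\tau|}=\tau)$ are computable uniformly in $\tau$;
- almost surely, infinitely many distinct addresses of each class occur in $T$.

For $z:\mathcal A\to\{0,1\}$, let $T[z]$ be the binary process obtained by replacing each address with its value under $z$. A time is *$k$-fresh* if it carries the first occurrence of an address of class $k$.

**Lemma 3.** *For every template $T$ there is a function $z$, whose restriction to each single class is computable, with the following property. For every $k$, almost surely, for all large $m$, the predictor $h_k$ errs on $T[z]$ at more than $m/4$ of the first $m$ $k$-fresh times.*

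*Proof.* Let $\varphi_{k,m}(z)$ be the probability that $h_k$ errs at no more than $m/4$ of these times. By Lemma 2, its average over the bits of class $k$, with all other bits of $z$ fixed, is at most $e^{-m/8}$.

For fixed $k$, we can approximate $\varphi_{k,m}$ uniformly in $z$, and effectively in $m$ and the precision, by rational-valued functions of finitely many bits of $z$. Indeed, the prefixes of $T$ that end at the $m$-th $k$-fresh time have total probability one, so we can find finitely many that carry almost all of it. On any given string, the distribution of the guesses of $h_k$ is computable, because $h_k$ halts almost surely. In particular, $\varphi_{k,m}$ is continuous.

We now apply the method of conditional expectations [15] to one class at a time. Let $E_j$ denote the expectation when classes $1,\dots,j$ have been fixed and the other bits of $z$ are fair coins. For $j\ge1$ put
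$$\gamma_j=\frac1{16j},\qquad \Psi_j=\sum_{k=1}^j2^{-k}\sum_{m\ge1}e^{\gamma_jm}\varphi_{k,m},\qquad c_j=16(1-2^{-j}),$$
and let $\Psi_0=c_0=0$. We maintain the inequality $E_j\Psi_j\le c_j$.

Suppose that it holds for $j-1$. Then
$$E_{j-1}\Psi_j\le c_{j-1}+2^{-j}\sum_{m\ge1}e^{-m/16}<c_j.$$
For a string $u$, let $G(u)$ be the $E_{j-1}$-expectation of $\Psi_j$ given that the first $|u|$ addresses of class $j$ receive the values $u$. Each term of the series for $G(u)$ is computable, since the classes already fixed are computable. Conditioning on $u$ multiplies the expectation of a nonnegative function by at most $2^{|u|}$. So the term with indices $k,m$ is at most
$$2^{|u|}\cdot16\,e^{-(\gamma_{j-1}-\gamma_j)m}\quad(k<j),\qquad 2^{|u|}e^{-m/16}\quad(k=j).$$
Therefore $G(u)$ is computable uniformly in $u$.

We have $G(u)=(G(u0)+G(u1))/2$. Given $u$ with $G(u)<c_j$, we can thus effectively find a bit $b$ with $G(ub)<c_j$. Iterating from the empty string defines $z$ computably on class $j$. Continuity of the $\varphi_{k,m}$ and Fatou's lemma give $E_j\Psi_j\le c_j$.

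Once all classes are fixed, $E_j\varphi_{k,m}\to\varphi_{k,m}(z)$ as $j\to\infty$. By Fatou's lemma again, $\sum_m\varphi_{k,m}(z)\le16\cdot2^k$. The Borel–Cantelli lemma completes the proof. ∎

As in [3], let $p(i)$ be the number $k$ for which $i\equiv2^{k-1}\pmod{2^k}$. Note that $p(i)>k$ exactly when $2^k$ divides $i$.

### The deterministic process

Take one address for each $i\in\mathbb N$, of class $p(i)$. Place it at the least time $t$ with $a(t)\ge i$, and put $0$ at all remaining times. Distinct addresses get distinct times, because $a(t+1)\le a(t)+1$. Exactly $\lfloor a(n)\rfloor$ addresses occur by time $n$.

Apply Lemma 3 to this template and let $X=T[z]$. There are $2^{-k}a(n)+O(1)$ $k$-fresh times up to $n$, so $\varsigma_-^a(h_k,X)\ge2^{-k-2}$ almost surely. On the other hand, a proper predictor can compute the bits of classes $1,\dots,k$ and guess $0$ elsewhere. It makes at most $2^{-k}a(n)$ mistakes. This proves the first assertion of Theorem 1.

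The implication from (ii) to (i) was noted after Definition 4. We prove the other two.

### From (i) to (iii)

Suppose that $X$ is stationary and satisfies (2), and that (5) fails. Then there are $\delta_0,c>0$ and an infinite set $J$ such that
$$\varepsilon(N)\ge c\,\varepsilon(n)\quad\text{for }n\in J,\qquad\text{where }N=N(n)=\lceil2^{\delta_0H(n)}\rceil. \tag{7}$$
We will find a proper predictor $U$ with $\varsigma^a_-(U,X)=0$ almost surely. This rules out (3).

Fix a proper $g$ with $\varsigma_+^a(g,X)<1$ almost surely. Consider the predictors specified by integers $0\le d\le n$, a string $u$, and a table that assigns a guess to each binary string of length less than $n$ with at most $d$ ones. Such a predictor divides time into blocks of length $n$ and acts in block $j\le|u|$ as follows.

- If $u_j=1$, it records which of its guesses in this block have been wrong so far, and looks up this record in the table.
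- If $u_j=0$, it follows $g$, restarted at the beginning of the latest block $i<j$ with $u_i=1$.

Where these rules give no answer, it guesses $0$. These predictors are uniformly computable. Each has a code of length $O(\log n+|u|+\Lambda)$, where $\Lambda$ is the number of entries of the table. Let $U$ be obtained from them by Lemma 1.

Fix $\delta\in(0,1)$ so small that $\delta\log(e/\delta)\le\delta_0/2$, and a proper $f$ satisfying (2). For $n\in J$ put $d=\lfloor\delta a(n)\rfloor$ and $m=\lceil N/n\rceil$. Call the block starting at time $t+1$ *good* if
$$M(f,X_{t+1}^{t+n})\le d\qquad\text{and}\qquad M(g,X_{t+1}^{t+\ell})\le a(\ell)\ \text{ for all }\ell\ge n,$$
and *bad* otherwise. By stationarity, all blocks are bad with the same probability $\beta_n$. By the choice of $f$ and $g$, we have $\beta_n\to0$.

Let $\Omega_n$ be the event that the first block is good and at most $\delta m$ of the first $m$ blocks are bad. Markov's inequality gives $P(\Omega_n)\ge1-\beta_n-\beta_n/\delta\to1$.

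On $\Omega_n$, let $u\in\{0,1\}^m$ mark the good blocks. The record of mistakes of $f$ on a string determines that string, one bit after another. Hence some table reproduces the guesses of $f$, restarted at the beginning of the block, on every good block. These blocks contribute at most $\delta ma(n)$ mistakes.

A maximal run of $b$ bad blocks among the first $m$ is preceded by a good block, at whose beginning $g$ is restarted. The run therefore contributes at most
$$a((b+1)n)\le(b+1)a(n)\le2b\,a(n)$$
mistakes. Altogether this predictor makes at most $3\delta ma(n)$ mistakes on $X_1^N$.

It remains to bound the length of its code. We use the inequality $\sum_{i\le x}\binom ni\le(en/x)^x$, valid for $0<x\le n$, together with
$$\log\frac e{\delta\varepsilon(n)}\le\log\frac e\delta\cdot\log\frac2{\varepsilon(n)}.$$
They give
$$\Lambda\le n\,2^{\delta\log(e/\delta)H(n)}\le n\sqrt N.$$
By (1), $N\ge n^4$ for large $n$, so $\Lambda\le m$ and the code has length $O(m)$. Also, (7) gives $ma(n)\le2N\varepsilon(n)\le2a(N)/c$. Since $a(n)\to\infty$, for large $n\in J$ we obtain on $\Omega_n$
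$$M(U,X_1^N)\le12\delta ma(n)+O(m)\le13\delta ma(n)\le\frac{26\delta}{c}\,a(N).$$

As $P(\Omega_n)\to1$, almost surely $\Omega_n$ occurs for infinitely many $n\in J$. Thus $\varsigma^a_-(U,X)\le26\delta/c$ almost surely. The predictor $U$ does not depend on $\delta$, so $\varsigma^a_-(U,X)=0$ almost surely.

### Interleaving

The following construction is used in both theorems. Let $\theta$ be a Haar-distributed profinite integer, that is, a compatible family of residues $\theta\bmod q$, $q\in\mathbb N$, each uniformly distributed. Translation by an element that generates a dense subgroup of a compact group preserves Haar measure and is ergodic [16]. This applies to $\theta\mapsto\theta+1$.

Let $y^1,y^2,\dots$ be nonempty words, of lengths $Q_1,Q_2,\dots$. A time $t$ belongs to *track $s$* if $\theta+t\equiv2^{s-1}\pmod{2^s}$. Almost surely every time belongs to exactly one track. If $t$ belongs to track $s$, there is a unique $1\le j\le Q_s$ with
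$$\theta+t\equiv2^{s-1}(2j-1)\pmod{2^sQ_s},$$
and at time $t$ we display the $j$-th letter of $y^s$. We call the resulting process the *interleaving* of the words.

The letter at time $t$ is a fixed measurable function of $\theta+t$, so the interleaving is stationary and ergodic. Track $s$ is an arithmetic progression with difference $2^s$, along which $y^s$ is repeated cyclically. A given time displays a given position of $y^s$ with probability $1/(2^sQ_s)$. The residue $\theta\bmod2^S$ determines which times belong to each of the tracks $1,\dots,S$.

### From (iii) to (ii)

Assume (5). Then $\varepsilon(n)\to0$, since otherwise the ratio in (5) would tend to $1$.

*Decomposition of the gauge.* Let $n_0=1$, and let $n_{s+1}$ be the least $n$ such that $a(n)\ge16a(n_s)$ and $\varepsilon(n)\le\varepsilon(n_s)/16$. Put
$$\alpha_s=a(n_s)\ge16^s,\qquad\eta_s=\varepsilon(n_s)\le16^{-s},\qquad b_s(n)=\min(\alpha_s,\eta_sn).$$
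For $n\ge n_1$, define $r=r(n)$ by $n_r\le n<n_{r+1}$. Then
$$b_s(n)=\alpha_s\le16^{s-r}a(n)\quad(s\le r),\qquad b_s(n)=\eta_sn\le16^{r+1-s}a(n)\quad(s>r). \tag{8}$$
We claim that
$$\sum_{s\ge1}b_s(n)\le3a(n),\qquad\max_{s\ge1}b_s(n)\ge a(n)/32. \tag{9}$$
The first inequality follows from (8). For the second, let $n'=n_{r+1}-1\ge n$. By minimality of $n_{r+1}$, either $a(n')<16\alpha_r$ or $\varepsilon(n')>\eta_r/16$. In the first case $b_r(n)>a(n)/16$. In the second case $\eta_{r+1}\ge\varepsilon(n')/2>\varepsilon(n)/32$, so $b_{r+1}(n)>a(n)/32$.

*The process.* For $s\ge1$, let $A_s$ and $L_s$ be the powers of two with
$$\alpha_s\le A_s<2\alpha_s,\qquad1/\eta_s\le2^sL_s<2/\eta_s.$$
Since $\eta_s\le16^{-s}$, we have $L_s\ge8$ and $L_s^2\ge2/\eta_s$. Put
$$R_s=\lceil\log A_s/\log L_s\rceil,\qquad B_s=L_s^{R_s}.$$
Then $A_s$ divides $B_s$.

There is a cyclic word $d_1\dots d_{B_s}$ over $\{0,\dots,L_s-1\}$ in which every word of length $R_s$ occurs exactly once, namely a de Bruijn cycle [17]. Take the lexicographically first one. Introduce addresses $\langle s,i\rangle$ of class $p(i)$, for $1\le i\le A_s$. Let $y^s$ be the concatenation of the *frames*
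$$1\ \langle s,i\bmod A_s\rangle\ 0^{L_s-2+d_i},\qquad i=1,\dots,B_s,$$
where residues are taken in $\{1,\dots,A_s\}$. The lengths of any $R_s$ cyclically consecutive frames determine their position in $y^s$.

Let $T$ be the interleaving of these words. Every address occurs in $T$. The words are uniformly computable, and outside an event of probability at most $n2^{-S}$, the prefix $T_1^n$ involves only the first $S$ tracks. Hence $T$ is a template. Take $z$ from Lemma 3 and put $X=T[z]$. This process is stationary and ergodic.

*The lower bound.* Consecutive frames of track $s$ begin between $1/\eta_s$ and $4/\eta_s$ time units apart. So the number of occurrences of addresses on this track up to time $n$ is between $\eta_sn/4-1$ and $\eta_sn+1$. The number $D_s(n)$ of distinct addresses among them therefore satisfies
$$b_s(n)/4-1\le D_s(n)\le2b_s(n)+1. \tag{10}$$
Their indices form a cyclic interval in $\{1,\dots,A_s\}$. Thus the number of those of class $k$, and the number of those of class greater than $k$, both differ from $2^{-k}D_s(n)$ by at most $2$.

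By (9) and (10), there are at least $2^{-k-7}a(n)-3$ $k$-fresh times up to $n$. Lemma 3 gives
$$\varsigma_-^a(h_k,X)\ge2^{-k-9}\quad\text{almost surely},$$
which proves (4).

*The number of visible tracks.* Let $S(n)$ be the highest track that displays a $1$ by time $n$. Almost surely it is defined for large $n$ and tends to infinity.

Track $s$ displays a $1$ at a given time with probability at most $2\eta_s$. By the Borel–Cantelli lemma, almost surely, for all large $s$, it displays no $1$ up to time $2^{-s}/\eta_s$. So for large $n$, the number $s=S(n)$ satisfies $\eta_sn>2^{-s}$. For $j=\lceil s/2\rceil$ we then have $\alpha_j\ge4^s$ and $\eta_jn\ge4^{s-1}\eta_sn>2^{s-2}$. Since $b_j(n)\le a(n)$ by (8), almost surely
$$S(n)\le\log a(n)+2\quad\text{for all large }n. \tag{11}$$

*The predictors.* Fix $k$. Consider the following rule for the subsequence displayed on track $s$.

First, guess $0$ until the beginnings of $R_s+2$ maximal runs of ones have been seen. Each frame contains exactly one such run, and all observed runs except possibly the first begin at the beginning of a frame. We have therefore measured $R_s$ consecutive frames and know our position in $y^s$. Up to time $n$, this phase costs at most $2\min(R_s,\eta_sn)+3$ mistakes.

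Afterwards, guess the constant letters of $y^s$ correctly, and compute $z$ at addresses of class at most $k$. At any other address, repeat its value if it has been seen in this second phase, and guess $0$ if not. Up to time $n$, this phase costs at most $2^{-k}D_s(n)+2$ mistakes.

For a string $v$, let $f_v$ read $v$ as a candidate for $\theta\bmod2^{|v|}$ and apply the rule on each of the corresponding tracks $1,\dots,|v|$. It guesses $0$ elsewhere, and also whenever the observed data do not fit the rule. For fixed $k$, these predictors are uniformly computable. Let $g_k$ be obtained from them by Lemma 1.

Compare $g_k$ with $f_v$ for the correct $v$ of length $S(n)$. The higher tracks display only zeros up to time $n$. Hence (9) and (10) give
$$M(g_k,X_1^n)\le24\cdot2^{-k}a(n)+8\sum_{s\le S(n)}\min(R_s,\eta_sn)+O(S(n)). \tag{12}$$

*The cost of finding the shift.* We show that the sum in (12) is almost surely $o(a(n))$. For $s\le r$ we have $R_s\le\log A_s\le\log(2a(n))$. By (11), these terms contribute $O(\log^2a(n))$.

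Now fix $\delta>0$ and let $s>r$. If $n_s\le2^{\delta H(n)}$, then
$$\log A_s\le1+\delta H(n),\qquad\log L_s\ge\frac12\log\frac2{\eta_s}\ge\frac12\log\frac2{\varepsilon(n)},$$
so $R_s\le2\delta a(n)+3$. If $n_s>2^{\delta H(n)}$, then (5) gives
$$\eta_sn\le n\,\varepsilon\big(2^{\delta H(n)}\big)=o(a(n)),$$
uniformly in $s$. Thus for large $n$ every term with $s>r$ is at most $3\delta a(n)$. Combining this with (8), we get
$$\sum_{s>r}\min(R_s,\eta_sn)\le a(n)\sum_{j\ge0}\min(3\delta,16^{-j}).$$
The last series tends to $0$ with $\delta$, as required.

It follows from (11) and (12) that $\varsigma^a_+(g_k,X)\le24\cdot2^{-k}$ almost surely. This proves (2) and completes the proof of Theorem 1. ∎

## 5 Proof of Theorem 2

We use interleaving again. Each track will now carry a header followed by words of rapidly decreasing lengths, the $k$-th of which is hard for $h_k$. A predictor that can compute the first $k$ words pays only for the much shorter remainder.

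Choose computable strictly increasing functions $F_1,F_2,\ldots:\mathbb N\to\mathbb N$ with $F_k(m)\ge2m$, such that every total computable function is bounded everywhere by $F_k$ for all large $k$. For example, given a non-effective list $\psi_1,\psi_2,\dots$ of all total computable functions, take
$$F_k(m)=2m+\sum_{j\le k}\sum_{i\le m}\psi_j(i).$$

### The hard words

By induction on $k$, we define words $w_k(m)$ of length $m$, computable from $m$ for each fixed $k$. Along with them we define
$$\ell_0(m)=m,\qquad\ell_k(m)=\ell_{k-1}(F_k(m)),$$
$$u_0(m)=10^m1,\qquad u_k(m)=u_{k-1}(F_k(m))\,w_k(m).$$
Whatever the words $w_k(m)$ are, $u_k(m)$ begins with the *header* $10^\ell1$, where $\ell=\ell_k(m)$. By induction, its length is at most $2\ell+2-m$. For a word $u$ with this header and of length at most $2\ell+2$, let $\overline u$ be $u$ padded with zeros to length $(2\ell+2)^2$.

A *context* for $m$ is a possibly empty list $C$ of nonempty binary words of total length at most $\sqrt m$. There are at most $4^{\sqrt m}$ contexts. Given a context with $s-1$ words and $w\in\{0,1\}^m$, consider the interleaving of
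$$C,\quad\overline{u_{k-1}(F_k(m))\,w},\quad0,\quad0,\quad\dots \tag{13}$$
Let $\pi(C,w)$ be the probability that the first time of track $s$ falls in the padding and $h_k$ errs on at most $m/4$ letters of the first displayed copy of $w$.

For fixed $k$, this probability is computable from $C$ and $w$. By Lemma 2, applied for each fixed $\theta$, its average over $w$ is at most $e^{-m/8}$. We can therefore effectively find a word $w$ such that
$$\sum_C\pi(C,w)<2\cdot4^{\sqrt m}e^{-m/8}. \tag{14}$$
Let $w_k(m)$ be the first one found.

### The process

Put $m_1=1$ and
$$y^s=\overline{u_s(m_s)},\qquad\Pi_s=2^s|y^s|,\qquad m_{s+1}=\Pi_s^2.$$
Let $X$ be the interleaving of $y^1,y^2,\dots$. It is stationary and ergodic.

Write $m_{s,s}=m_s$ and $m_{s,k-1}=F_k(m_{s,k})$ for $1\le k\le s$. Then $u_k(m_{s,k})$ is a prefix of $u_s(m_s)$. For $k<s$, the rest of $u_s(m_s)$ has length
$$m_{s,k+1}+\dots+m_{s,s}\le2m_{s,k+1}. \tag{15}$$

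For $s\ge2$, let $G_s$ be the event that all times $t\le\Pi_{s-1}$ of track $s$ fall in the padding. Its complement has probability at most
$$\frac{\Pi_{s-1}\,|u_s(m_s)|}{\Pi_s}\le\frac{\Pi_{s-1}}{2^s(2m_{s,0}+2)}\le2^{-s}.$$
So almost surely $G_s$ holds for all large $s$. Since $\Pi_{s-1}\ge2^s$, on $G_s$ the first time of track $s$ falls in the padding. The first copy of $u_s(m_s)$ is then displayed entirely within the time interval $(\Pi_{s-1},\Pi_s]$.

Fix $f$ and $\rho$ as in the theorem. Choose $k$ such that $h_k=f$ and
$$F_{k+1}(m)\ge4\min\{j:\rho(j)\ge m^2\}\quad\text{for all }m. \tag{16}$$
For $s>k$ put $\mu_s=m_{s,k+1}$. Then $\mu_{s+1}\ge m_{s+1}\ge2\mu_s$ and $\mu_s\ge s$. Let $t_s$ be the time at which the first complete copy of the prefix $u_k(m_{s,k})$ on track $s$ ends. Almost surely $\Pi_{s-1}<t_s\le\Pi_s$ for all large $s$.

### The lower bound

The list $C=(y^1,\dots,y^{s-1})$ has total length at most $\Pi_{s-1}=\sqrt{m_s}$, so it is a context for $m=m_{s,k}$. Suppose that $G_j$ holds for all $j\ge s$. Then the tracks above $s$ display only zeros up to time $t_s$. Up to that time, $X$ coincides with the process (13) for $w=w_k(m)$ and the same $\theta$.

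Consequently, the probability that all these $G_j$ hold and $M(f,X_1^{t_s})\le m/4$ is bounded by the right-hand side of (14). The numbers $m_{s,k}=F_{k+1}(\mu_s)$ are strictly increasing in $s$, so these bounds are summable. By the Borel–Cantelli lemma, almost surely, for all large $s$,
$$M(f,X_1^n)>F_{k+1}(\mu_s)/4\quad\text{whenever }n\ge t_s. \tag{17}$$
In particular, $M(f,X_1^n)\to\infty$.

### The better predictor

Consider the following rule for a single track. Guess $0$ until two ones have appeared, and let $\ell$ be the number of zeros between them. Find $m$ with $\ell_k(m)=\ell$, which can be done effectively because $\ell_k$ is computable and strictly increasing. Counting from the first $1$, follow $\overline{u_k(m)}$ until $(2\ell+2)^2$ letters have passed. From then on, repeat the letter seen $(2\ell+2)^2$ steps earlier on the track. If no such $m$ exists, always guess $0$.

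Suppose that $s>k$ and $G_s$ holds. On track $s$, the rule reads the true header and finds $m=m_{s,k}$. It makes at most $2$ mistakes up to time $t_s$. By (15), it makes at most $2+2\mu_s$ mistakes altogether.

Now consider the predictors specified by a number $S$, a candidate for $\theta\bmod2^S$, and a list of $s_0\le S$ nonempty words. On track $j\le s_0$, such a predictor guesses the periodic repetition of the $j$-th listed word. On tracks $s_0<j\le S$ it uses the rule above, and elsewhere it guesses $0$. These predictors are uniformly computable, with codes of length linear in $S$ plus the total length of the list. Let $g$ be obtained from them by Lemma 1.

Fix a realization for which (17) holds for all large $s$ and there is $s_0\ge k$ such that $G_s$ holds for all $s>s_0$. Let $s>s_0$ and $t_s\le n<t_{s+1}$. The tracks above $s+1$ display only zeros up to time $n$. Take $S=s+1$, the correct residue, and the correct cyclic shifts of $y^1,\dots,y^{s_0}$. The resulting predictor makes at most
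$$2+\sum_{j=s_0+1}^s(2+2\mu_j)\le4\mu_s+2s+2$$
mistakes on $X_1^n$. Its code has length $O(s)$, with a constant that depends on the realization.

By Lemma 1, $M(g,X_1^n)=O(\mu_s)$. Together with (16) and (17), this gives
$$M(g,X_1^n)\le\mu_s^2\le\rho\big(M(f,X_1^n)\big)$$
for all large $s$ and all $t_s\le n<t_{s+1}$. This proves (6). ∎

## 6 Conclusions

A stationary ergodic process always has an optimal computable predictor when mistakes are divided by $n$. Theorem 1 shows exactly how far this guarantee extends among almost perfectly predictable stationary processes, with optimality measured by the lower error. It survives at the scale $n/\log^*n$ and is already lost at $n/\log\log n$. Theorem 2 shows that, at finer scales, a single stationary ergodic process can admit every computable improvement of every predictor. Both theorems cover guesses drawn from computable probabilities, which answers the question raised in [3] for that model.

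Three questions remain. Our stationary processes are factors of a group rotation, and we do not know whether mixing examples exist under the same condition. The necessity of (5) uses the lower error, as does the comparison in [3], and the boundary might differ if predictors were compared by their upper errors. Finally, our lower bounds require almost sure halting on every input, so they leave open the case of predictors that halt only along the realization.
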